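# Optimal Vendi score maximization via determinantal intermediate sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given the similarity matrix of $n$ items, we study the complexity of selecting $k$ items with the largest Vendi score, the exponentiated von Neumann entropy of their normalized similarity matrix. We show that the approximation threshold is $e^{-1/2}\approx0.607$. For every fixed $\epsilon>0$: (1) a randomized polynomial-time algorithm achieves the ratio $e^{-1/2}-\epsilon$, and (2) achieving $e^{-1/2}+\epsilon$ is NP-hard. For matrices of rank $d<k$ the ratio improves to $e^{-d/(2k)}$, which is optimal whenever $k/d$ is an integer. The algorithm rounds a convex relaxation using a determinantal point process together with independent samples. The analysis builds on the Poissonized intermediate sample of Dereziński (2019), which controls a log-determinant at one level of regularization, whereas entropy depends on all levels. Our main tool is a comparison theorem showing that a single distribution does at least as well as the whole family of intermediate samples.

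## 1 Introduction

The Vendi score (Friedman and Dieng, 2023) measures the effective number of distinct items in a collection, using only their pairwise similarities. Its uses include:

1. *Evaluating generative models and datasets* (Friedman and Dieng, 2023; Pasarkar and Dieng, 2024).
2. *Selecting training data* (Bilmes et al., 2026).
3. *Choosing diverse batches of experiments* (Nguyen and Dieng, 2024).

Let $K$ be the Gram matrix of unit vectors $v_1,\dots,v_n\in\mathbb R^d$, and let $K_S$ be its principal submatrix indexed by $S\subseteq[n]$. For $|S|=k$, the Vendi score is
$$\mathrm{VS}(S)=\exp\Big(-\operatorname{tr}\tfrac{K_S}{k}\log\tfrac{K_S}{k}\Big)=k\exp\Big(-\tfrac1k\operatorname{tr}K_S\log K_S\Big).\tag{1}$$
The last two applications call for maximizing it. We determine how well $\mathrm{OPT}=\max_{|S|=k}\mathrm{VS}(S)$ can be approximated in polynomial time, by giving:

1. an algorithm with ratio $e^{-1/2}-\epsilon$, for all $K$ and $k$;
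2. a proof that the ratio $e^{-1/2}+\epsilon$ is NP-hard to achieve.

We know of no earlier constant-factor guarantee or hardness of approximation result stated for this problem.

Our starting point is a formula of Dereziński (2019). For independent counts $N_i\sim\mathrm{Poisson}(r_i)$,
$$\mathbb E\det\Big(bI+\sum_iN_iv_iv_i^\top\Big)=\det\Big(bI+\sum_ir_iv_iv_i^\top\Big).$$
Reweighting the counts by this determinant gives his *regularized determinantal point process* (R-DPP). It is an intermediate sample from which an exact determinantal point process (DPP) can be extracted. Applying the formula with means $r_iz_i$ shows that its generating function is proportional to
$$e^{\sum_ir_iz_i}\det\Big(bI+\sum_ir_iz_iv_iv_i^\top\Big).$$
So an R-DPP is a DPP plus independent Poisson counts. We use the DPP inside such a sample to certify that the sample has a large log-determinant at regularization $b$.

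The entropy in (1) is an integral of these log-determinants over all $b>0$. Each $b$ calls for a different DPP, but the algorithm must output one set. We resolve this with the following fact (Theorem 7):

> If the expected counts are held fixed, moving mass from the Poisson part to the DPP part, in the Loewner order of kernels, cannot decrease the expected log-determinant at any $b$.

All the DPPs we need lie below one kernel, and the algorithm samples from that kernel.

Section 2 discusses related work, and Section 3 states the algorithm and the results. Section 4 develops the comparison theorem. Sections 5 and 6 prove the guarantee and its optimality.

## 2 Background and related work

**Submodularity.** The function $S\mapsto-\operatorname{tr}K_S\log K_S$ is submodular (Audenaert et al., 2010), and Bilmes et al. (2026) study the Vendi score within a class of matrix spectral set functions. However, a $c$-approximation of $\log\mathrm{VS}$ guarantees only a score of $\mathrm{OPT}^c$.

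**Independent rounding.** Take many copies of each of $k$ orthonormal vectors. Uniform weights are fractionally optimal and $\mathrm{OPT}=k$. Sampling independently from these weights gives, for large $k$, a score of about $e^{-\mathbb E[Z\log Z]}k\approx0.564k$, where $Z\sim\mathrm{Poisson}(1)$. Independent rounding therefore misses the threshold.

### 2.1 Previous rounding and hardness techniques

Convex relaxations have been rounded with determinantal identities for determinant maximization (Nikolov, 2015) and for A-optimal design (Nikolov et al., 2019). The closest algorithm to ours is that of Dereziński, Liang and Mahoney (2020), who take the union of a DPP and an independent Bernoulli sample for Bayesian design. These analyses concern a single level of regularization.

For concave coverage problems, Barman et al. (2021) express the approximation threshold through the Poisson law. Our bound has a similar form, with the Marchenko–Pastur (free Poisson) law in its place. The resulting loss $d/(2k)$ is the asymptotic entropy deficit of a random quantum state (Page, 1993).

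Çivril and Magdon-Ismail (2013) and Ohsaka (2022) reduce Label Cover to determinant problems so that satisfying assignments become orthonormal sets. We follow that plan, but need a different construction to obtain a sharp constant.

### 2.2 A DPP as a mixture of volume samples

For $0\preceq P\preceq I$, we write $T\sim\mathrm{DPP}(P)$ if $\Pr(U\subseteq T)=\det P_U$ for every $U$. We identify sets with their indicator vectors. Then
$$\mathbb E\prod_{i\in T}(1+u_i)=\det(I+\operatorname{diag}(u)P).$$
Suppose that $P=A\operatorname{diag}(\theta)A^\top$ with $A^\top A=I$. By Hough et al. (2006), $T$ can be sampled in polynomial time as follows. Put each $j$ in a set $J$ independently with probability $\theta_j$, and draw $T$ of size $|J|$ with
$$\Pr(T\mid J)=\det(A_{T,J})^2.\tag{2}$$

## 3 Main result

For $w\in[0,1]^n$ let $L_w=\operatorname{diag}(w)^{1/2}K\operatorname{diag}(w)^{1/2}$, and define the convex function
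$$\Phi(\lambda)=\begin{cases}\lambda^2/2,&0\le\lambda\le1,\\ \lambda\log\lambda+1/2,&\lambda\ge1.\end{cases}$$
The function $\operatorname{tr}\Phi(L_w)=\operatorname{tr}\Phi(\sum_iw_iv_iv_i^\top)$ is convex in $w$.

**Algorithm 1** (Vendi score maximization)

1. Find $w\in[0,1]^n$ with $\sum_iw_i=k$ that minimizes $\operatorname{tr}\Phi(L_w)$.
2. Form $P$ from $L_w$ by replacing each eigenvalue $\lambda$ with $\min\{1,\lambda\}$.
3. Sample $T\sim\mathrm{DPP}(P)$.
4. Put each $i$ in $R$ independently with probability $\frac{w_i-P_{ii}}{1-P_{ii}}$ (zero if $P_{ii}=1$). Let $S=T\cup R$.
5. Add or delete arbitrary items until the size is $k$, and return the resulting set $\widehat S$.

Line 4 is valid because $P\preceq L_w$ gives $P_{ii}\le w_i\le1$.

**Theorem 1.** *Let $\gamma=\frac12\min\{1,d/k\}$.*

1. *Algorithm 1 satisfies $\mathbb E\log\mathrm{VS}(\widehat S)\ge\log\mathrm{OPT}-\gamma-\frac{1+\log k}{2\sqrt k}$.*
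2. *For each fixed $\epsilon>0$, a randomized polynomial-time algorithm finds $k$ distinct items with score at least $(e^{-\gamma}-\epsilon)\mathrm{OPT}$, with probability at least $1-2^{-n}$.*
3. *For each integer $\beta\ge1$ and each $\epsilon>0$, it is NP-hard to distinguish $\mathrm{OPT}=d$ from $\mathrm{OPT}\le(e^{-\gamma}+\epsilon)d$ on instances with $k=\beta d$.*

Thus the ratio $e^{-1/2}$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. One function governs both directions. Let $H_2$ be the binary entropy in nats and $\chi(s)=-(1-s)\log(1-s)-s$. For $b,\lambda>0$ define
$$g_b(\lambda)=\max_{0\le\theta\le\min\{1,\lambda\}}\Big\{\theta\log\frac\lambda b+H_2(\theta)+\lambda\,\chi\Big(\frac\theta\lambda\Big)\Big\},\qquad g_b(0)=0.\tag{3}$$

**Theorem 2.** *For any $w\in[0,1]^n$, the set $S$ produced by lines 2–4 has $\Pr(i\in S)=w_i$ and*
$$\mathbb E\log\det(I+K_S/b)\ \ge\ \operatorname{tr}g_b(L_w)\qquad\text{for every }b>0.$$

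**Theorem 3.** *Fix an integer $\beta\ge1$ and reals $B>1$, $\epsilon>0$. Given unit vectors in $\mathbb Q^d$ and $k=\beta d$, it is NP-hard to distinguish the following cases.*

- *YES: some $k$-set $S$ has $\sum_{i\in S}v_iv_i^\top=\beta I$.*
- *NO: every $k$-set has $\log\det(I+K_S/b)\le d\,g_b(\beta)+\epsilon k$ for all $b\in[1/B,B]$.*

The next lemma, proved in Appendix A, turns these into statements about entropy.

**Lemma 4.** *Let $\lambda>0$.*

*(a) The function $g_b$ is concave. The maximizer in (3) is the root $\theta\in(0,\min\{1,\lambda\})$ of $b\theta=(1-\theta)(\lambda-\theta)$. With $t=1-\theta$,*
$$g_b(\lambda)=\lambda\log(1+t/b)+t-1-\log t.$$

*(b) As $B\to\infty$, $\ \lambda(1+\log B)-\int_0^Bg_b(\lambda)\,db\to\Phi(\lambda)$.*

*(c) $\lambda(1+\log B)-\int_0^B\log(1+\lambda/b)\,db\le\lambda\log\lambda$, with equality in the limit $B\to\infty$.*

### Application: Vendi scores of other orders

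The Vendi score of order $\alpha$ is $(\operatorname{tr}(K_S/k)^\alpha)^{1/(1-\alpha)}$ (Pasarkar and Dieng, 2024). Let $\pi_\lambda$ be the Marchenko–Pastur law with an atom of mass $(1-\lambda)_+$ at zero and density $\sqrt{(4\lambda-(s-1-\lambda)^2)_+}/(2\pi s)$. Put $\Phi_\alpha(\lambda)=\int s^\alpha\,d\pi_\lambda(s)$. Since Theorem 2 holds for all $b$, only line 1 of the algorithm needs to change.

**Corollary 5.** *Fix a rational $\alpha\in(1,2)$ and let $\beta=\max\{1,k/d\}$. Parts 2 and 3 of Theorem 1 hold for the score of order $\alpha$, with $e^{-\gamma}$ replaced by $(\Phi_\alpha(\beta)/\beta^\alpha)^{1/(1-\alpha)}$.*

The proof is in Appendix C. We leave open the orders $\alpha<1$ and whether the algorithm can be derandomized.

## 4 Comparing regularized determinantal point processes

For $F:\mathbb Z_{\ge0}^n\to\mathbb R$ write $\nabla_iF(N)=F(N+e_i)-F(N)$. For a vector $z\ge0$, let $\mathrm{Poi}(z)$ have independent Poisson coordinates with means $z_i$.

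**Definition 1.** A function $F$ of at most polynomial growth has *negative type* if, for every $N$, the matrix $[\nabla_i\nabla_jF(N)]_{i,j}$, including its diagonal, is negative semidefinite.

**Lemma 6.** *For $C\succ0$ and any vectors $y_i$, the function $F(N)=\log\det(C+\sum_iN_iy_iy_i^\top)$ has negative type.*

*Proof.* Let $G=(C+\sum_iN_iy_iy_i^\top)^{-1}$ and
$$c_{ij}=\frac{y_i^\top Gy_j}{\sqrt{(1+y_i^\top Gy_i)(1+y_j^\top Gy_j)}}.$$
The matrix $[c_{ij}]$ is positive semidefinite (p.s.d.) and $|c_{ij}|<1$. The determinant formula for a rank-two update gives, also when $i=j$,
$$\nabla_i\nabla_jF(N)=\log(1-c_{ij}^2)=-\sum_{p\ge1}c_{ij}^{2p}/p.$$
Entrywise powers of a p.s.d. matrix are p.s.d., which proves the claim. ∎

**Theorem 7.** *Let $0\preceq P_0\preceq P_1\preceq I$, with $T_0\sim\mathrm{DPP}(P_0)$ and $T_1\sim\mathrm{DPP}(P_1)$. Let $Z\sim\mathrm{Poi}(\operatorname{diag}(P_1-P_0))$ be independent of $T_0$. Then every $F$ of negative type satisfies*
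$$\mathbb EF(T_1)\ge\mathbb EF(T_0+Z).$$

**Remark.** Lyons (2003) showed that the Loewner order of kernels implies stochastic domination. Qiu and Singla (2022) compare negatively dependent laws with product laws on submodular functions. Theorem 7 compares two dependent processes with equal means.

*Proof.* By scaling both kernels and taking a limit, we may assume $P_1\prec I$. Put $E=P_1-P_0$ and $P=P_0+sE$ for $s\in[0,1]$. Let $N_s$ be the sum of a sample from $\mathrm{DPP}(P)$ and an independent $Z_s\sim\mathrm{Poi}((1-s)\operatorname{diag}E)$. With $z_i=1+u_i$ and $U=\operatorname{diag}(u)$,
$$\mathbb E\,z^{N_s}=\det(I+UP)\,e^{(1-s)\operatorname{tr}(UE)}.$$
Differentiating and using $(I+UP)^{-1}-I=-UP(I+UP)^{-1}$ gives
$$\frac{d}{ds}\mathbb E\,z^{N_s}=-\mathbb E[z^{Z_s}]\sum_{i,j}u_iu_jE_{ij}W(z)_{ij},\tag{4}$$
where $W(z)=\det(I+UP)\,P(I+UP)^{-1}$.

We claim that $W(z)$ is a polynomial with p.s.d. coefficients. Write $P(I-P)^{-1}=QQ^\top$. Then $I+UP=(I+\operatorname{diag}(z)QQ^\top)(I-P)$. Setting $C(z)=I+Q^\top\operatorname{diag}(z)Q$, we get
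$$W(z)=\det(I-P)\;Q\operatorname{adj}(C(z))\,Q^\top.$$
For any vector $y$,
$$y^\top\operatorname{adj}(C(z))\,y=\det(C(z)+yy^\top)-\det C(z).$$
By Cauchy–Binet, the right side is multi-affine in $z$ with nonnegative coefficients. Hence $W(z)=\sum_{T\subseteq[n]}z^TW_T$ with every $W_T\succeq0$.

Now apply to (4) the linear map $z^N\mapsto F(N)$, which sends $u_iu_jz^N$ to $\nabla_i\nabla_jF(N)$. Polynomial growth of $F$ justifies doing so term by term. We obtain
$$\frac d{ds}\mathbb EF(N_s)=-\sum_T\mathbb E\sum_{i,j}E_{ij}(W_T)_{ij}\,\nabla_i\nabla_jF(T+Z_s).$$
The entrywise product of $E$ and $W_T$ is p.s.d., so the derivative is nonnegative. ∎

We next bound the log-determinant of an intermediate sample that contains a DPP.

**Lemma 8.** *Let $w\in(0,1]^n$ and $L_w=A\operatorname{diag}(\lambda)A^\top$, where $A^\top A=I$ and all $\lambda_j>0$. Let $\theta_j$ be the maximizer defining $g_b(\lambda_j)$. Put $P_0=A\operatorname{diag}(\theta)A^\top$ and $m_i=(P_0)_{ii}$, and let $T\sim\mathrm{DPP}(P_0)$. Suppose that each $N_i$ is generated from $T_i$, using independent randomness, in one of two ways:*

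- *(i) $N_i=T_i+\mathrm{Poisson}(w_i-m_i)$;*
- *(ii) $N_i\in\{0,1\}$, with $N_i\ge T_i$ and $\mathbb EN_i=w_i$.*

*Then $\mathbb E\log\det(I+\frac1b\sum_iN_iv_iv_i^\top)\ge\sum_jg_b(\lambda_j)$.*

*Proof.* The determinant depends on the vectors only through $K$, so we may take them to be the rows of $\operatorname{diag}(w)^{-1/2}A\operatorname{diag}(\lambda)^{1/2}$. By Cauchy–Binet it equals
$$\sum_{|T'|=|J'|}\det(A_{T',J'})^2\prod_{i\in T'}\frac{N_i}{w_i}\prod_{j\in J'}\frac{\lambda_j}b.$$
Generate $(T,J)$ as in (2). Gibbs' inequality states that $\log\sum_xa_x\ge\mathbb E\log a_X+H(X)$ for any random index $X$. We apply it with the conditional law of $(T,J)$ given $N$. By (2),
$$H(T,J)=\sum_jH_2(\theta_j)-\mathbb E\log\det(A_{T,J})^2.$$
Since each $N_i$ is generated independently from $T_i$,
$$H(T,J\mid N)\ge H(T,J)-\sum_iI(T_i;N_i).$$
The minors of $A$ cancel, so the expected log-determinant is at least
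$$\sum_j\Big[\theta_j\log\frac{\lambda_j}b+H_2(\theta_j)\Big]+\sum_i\Big[\mathbb E[T_i\log N_i]-m_i\log w_i-I(T_i;N_i)\Big].\tag{5}$$

We show that the $i$th bracket is at least $w_i\chi(m_i/w_i)$. Drop the index $i$ and put $z=w-m$, so that $w\chi(m/w)=-m-z\log(z/w)$.

In case (i), replacing the law of $N$ by $\mathrm{Poisson}(w)$ in the definition of mutual information can only increase it. Hence
$$I(T;N)\le\mathbb E\log\frac{e^{-z}z^{N-T}/(N-T)!}{e^{-w}w^N/N!}=m+z\log z-w\log w+\mathbb E[T\log N],$$
which gives the bound.

In case (ii), $T\log N=0$ and $I(T;N)=H_2(m)-wH_2(m/w)$. The bracket equals $(1-m)\log(1-m)-z\log(z/w)$, and $(1-m)\log(1-m)\ge-m$.

Finally, $m_i/w_i=\sum_j(\lambda_jA_{ij}^2/w_i)(\theta_j/\lambda_j)$. The weights $\lambda_jA_{ij}^2/w_i$ sum over $j$ to $K_{ii}=1$. Concavity of $\chi$ therefore gives
$$\sum_iw_i\chi(m_i/w_i)\ge\sum_j\lambda_j\chi(\theta_j/\lambda_j).$$
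Substituting into (5) yields $\sum_jg_b(\lambda_j)$. ∎

## 5 Correctness of Algorithm 1

*Proof of Theorem 2.* The marginals follow from line 4. Discard the items with $w_i=0$, which are never selected. Fix $b$ and take $P_0$ and $m_i$ from Lemma 8. Since $\theta_j<\min\{1,\lambda_j\}$, we have $P_0\preceq P$ and $m_i<P_{ii}\le w_i$. Write $F(N)=\log\det(I+\frac1b\sum_iN_iv_iv_i^\top)$. We modify the sample twice, without increasing $\mathbb EF$.

First, condition on $R$. As a function of the counts outside $R$, with those in $R$ fixed at one, $F$ has negative type by Lemma 6. Theorem 7 gives $\mathbb EF(S)\ge\mathbb EF(N')$, where $T_0\sim\mathrm{DPP}(P_0)$ and
$$N'_i=\begin{cases}1,&i\in R,\\(T_0)_i+\mathrm{Poisson}(P_{ii}-m_i),&i\notin R.\end{cases}$$

Second, replace each Poisson mean $P_{ii}-m_i$ by $\xi_i(w_i-m_i)$, where the $\xi_i$ are independent Bernoulli variables with means $(P_{ii}-m_i)/(w_i-m_i)$. Call the result $N$. The second derivative of $\mathbb EF$ in the $i$th Poisson mean is $\mathbb E\nabla_i^2F\le0$. Jensen's inequality, applied one coordinate at a time, gives $\mathbb EF(N')\ge\mathbb EF(N)$.

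Both modifications preserve means, so $\mathbb EN_i=w_i$. Call $i$ *additive* if $i\notin R$ and $\xi_i=1$. These events are independent of one another and of $T_0$. Condition on which of them occur.

An additive coordinate is of type (i) in Lemma 8 and has mean $w_i$. Because the overall mean is $w_i$, a non-additive coordinate also has mean $w_i$. It equals $\max\{(T_0)_i,R_i\}$, so it is of type (ii). Lemma 8 completes the proof. ∎

*Proof of Theorem 1, parts 1 and 2.* We have $\mathbb E\operatorname{tr}K_S=k=\operatorname{tr}L_w$. Integrate Theorem 2 over $b\in(0,B)$ and let $B\to\infty$. Lemma 4(b) and (c) give
$$\mathbb E\operatorname{tr}K_S\log K_S\le\operatorname{tr}\Phi(L_w).$$

Next, $\Phi(\lambda)-\lambda\log\lambda\le\frac12$ for all $\lambda$. Equality holds for $\lambda\ge1$, and on $(0,1)$ the difference has derivative $\lambda-1-\log\lambda\ge0$. The difference vanishes at zero. An optimal set $S^*$ is feasible in line 1, and $K_{S^*}$ has at most $\min\{k,d\}$ nonzero eigenvalues. Therefore
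$$\operatorname{tr}\Phi(L_w)\le\operatorname{tr}\Phi(K_{S^*})\le\operatorname{tr}K_{S^*}\log K_{S^*}+\gamma k.$$

It remains to account for line 5. Deleting an item does not increase $\operatorname{tr}K_S\log K_S$, because the spectrum of $K_S$ majorizes that of $K_{S\setminus i}\oplus1$. Adding an item to a set of size below $k$ raises the eigenvalues of $\sum_{i\in S}v_iv_i^\top$ by a total of one, and keeps them at most $k$. It thus costs at most $1+\log k$.

The events $i\in S$ are pairwise negatively correlated, since the events $i\in T$ are and $R$ is independent. So $\operatorname{Var}|S|\le k$ and $\mathbb E(k-|S|)_+\le\sqrt k/2$. Part 1 follows from (1).

For part 2, solve line 1 to additive accuracy $\epsilon k$, and sample $S$ to total variation accuracy $\epsilon/(1+\log k)$. Both take polynomial time. Since $0\le\log\mathrm{VS}\le\log k$, they change the bound of part 1 by $O(\epsilon)$.

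If $k$ is below a constant depending on $\epsilon$, enumerate all $k$-sets. Otherwise the nonnegative variable $\log\mathrm{OPT}-\log\mathrm{VS}(\widehat S)$ has mean at most $\gamma+O(\epsilon)$. By Markov's inequality it is at most $\gamma+O(\epsilon)$ with probability $\Omega(\epsilon)$. Return the best of $O(n/\epsilon)$ runs and rescale $\epsilon$. ∎

## 6 Optimality of the ratio

We reduce from a many-variable form of Label Cover, similar to that of Feige (1998). Its standard derivation is in Appendix B.

**Lemma 9.** *For each $D\ge2$ there are finite alphabets $\mathcal A,\mathcal B$ and an integer $\Delta\ge2$ for which the following problem is NP-hard. Each constraint $c$ has $D$ distinct variables $x(c,1),\dots,x(c,D)$ and maps $\pi_{c,j}:\mathcal A\to\mathcal B$. Each variable lies in exactly $\Delta$ constraints. Distinguish:*

- *YES: some assignment $a$ makes $\pi_{c,j}(a(x(c,j)))$ the same for all $j$, in every constraint $c$.*
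- *NO: for any independent random labels of the variables and any $j\ne j'$, the projected labels at positions $j,j'$ of a uniformly random constraint agree with probability at most $D^{-5}$.*

**The vectors.** Let $m$ be even. Let $H=[H_1,\dots,H_\Delta]$ be an orthogonal matrix of order $\Delta m$, split into blocks of $m$ columns, such that each row of each $H_s$ has squared norm $1/\Delta$. For example, let its $(s',s)$ block be $\Delta^{-1/2}O^{ss'}$, where $O$ is a direct sum of $m/2$ planar rotations by $2\pi/\Delta$.

For each constraint $c$ and each $r\in\mathcal B$, choose $U_{c,r}\in SO(Dm)$. Split it into blocks $U_{c,r,1},\dots,U_{c,r,D}$ of $m$ rows. Each constraint owns $Dm$ coordinates, so with $n_c$ constraints and $n_v$ variables the dimension is $d=Dmn_c=\Delta mn_v$.

For a variable $x$ and a label $a$, define a $\Delta m\times d$ matrix $V_{x,a}$ as follows. If $c$ is the $s$th constraint containing $x$, and $x=x(c,j)$, then its block in the columns of $c$ is
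$$H_s\,U_{c,\pi_{c,j}(a),j}.$$
Its other blocks are zero. All rows are unit vectors. The items are the rows of all the $V_{x,a}$, each listed $\beta$ times. Write $V_S$ for the matrix of selected rows and $M_S=V_S^\top V_S$.

For an assignment $a$, stack the matrices $V_{x,a(x)}$. The result is an orthogonal matrix times a block-diagonal matrix, whose block $c$ stacks the matrices $U_{c,\pi_{c,j}(a(x(c,j))),j}$ over $j$. This has two consequences.

- For a satisfying assignment, each block is some $U_{c,r}$. The rows form an orthonormal basis, and taking all their copies gives $M_S=\beta I$.
- For any assignment, the squared operator norm is at most $D$. Summing over the constant assignments gives $\|M_S\|\le\beta D|\mathcal A|$ for all $S$.

**Lemma 10.** *Let the $U_{c,r}$ be independent and Haar distributed. In the NO case, every fixed set $S$ of $k=\beta d$ items satisfies*
$$\mathbb E\log\det(I+M_S/b)\le d\,g_b(\beta)+\frac{3k}{\sqrt D}\Big(\frac1{b^2}+\log\Big(1+\frac{\sqrt D}{3b}\Big)\Big).$$

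*Proof.* **Removing a part of low rank.** Let $\Delta m\,\omega_x$ be the number of selected items from variable $x$. The average of $\omega_x$ is $\beta$. Let $\Delta m\,\omega_{c,j,r}$ count the selected items from $x(c,j)$ whose label projects to $r$. Restricted to the columns of $c$, these items form a block $H'U_{c,r,j}$ of rank at most $m$, with $\|H'\|_F^2=m\,\omega_{c,j,r}$.

Obtain $Y$ from $V_S$ by setting the following parts to zero.

- Blocks with $\omega_{c,j,r}>\sqrt D$. Since $\sum_{c,j,r}\omega_{c,j,r}=\beta Dn_c$, their total rank is at most $k/\sqrt D$.
- The columns of constraints containing a variable with $\omega_x>D^2$. There are at most $k/D$ such columns.
- The last column of each constraint. There are at most $k/D$ of these.

Then $V_S-Y$ has rank at most $\rho=3k/\sqrt D$. Weyl's inequality for singular values, concavity of the logarithm and $\|V_S\|_F^2=k$ give
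$$\log\det(I+M_S/b)\le\log\det(I+YY^\top/b)+\rho\log\Big(1+\frac k{\rho b}\Big).\tag{6}$$

**The columns of $Y$.** Let $\mu_{c,r}=\frac1D\sum_j\omega_{c,j,r}$, where the sum is over surviving blocks. Then $\sum_{c,r}\mu_{c,r}\le\beta n_c$. Moreover,
$$\frac1{n_c}\sum_{c,r}\mu_{c,r}^2\le\frac\beta{\sqrt D}+D^4\cdot D^{-5}\le\frac{2\beta}{\sqrt D}.$$
Here the terms with $j=j'$ are bounded using $\omega_{c,j,r}\le\sqrt D$. The others are bounded using $\omega_x\le D^2$ and the NO condition, with each variable labeled as a uniformly random one of its selected items (arbitrarily if it has none).

A column $e$ of constraint $c$ has the form $y_e=\sum_ry_{e,r}$, with summands of disjoint supports. Each $y_{e,r}$ is a fixed linear image of one column of $U_{c,r}$, which is a uniform unit vector. Hence
$$\mathbb E\|y_{e,r}\|^2\le\mu_{c,r},\qquad\mathbb E\|y_{e,r}\|^4\le3\mu_{c,r}^2.$$

The law of the first $Dm-1$ columns of $U_{c,r}$ is invariant under sign changes. We may therefore multiply all the $y_{e,r}$ by independent random signs. Given the matrices $U_{c,r}$, the columns $y_e$ are then independent, with second moments $C_e=\sum_ry_{e,r}y_{e,r}^\top$. The bounds above give
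$$\mathbb E\sum_e\operatorname{tr}C_e\le k,\qquad\mathbb E\sum_e\|C_e\|_F^2\le6k/\sqrt D.\tag{7}$$

**Replacing columns by their second moments.** Fix $t\in(0,1]$ and put $h=t-1-\log t$, so that $\log(1+z)\le tz+h$ for $z\ge0$. For any fixed $G\succeq I$, averaging over the signs gives
$$\begin{aligned}\mathbb E\log\det(G+y_ey_e^\top/b)&\le\log\det G+\tfrac tb\operatorname{tr}(G^{-1}C_e)+h\\&\le\log\det(G+\tfrac tbC_e)+h+\frac{\|C_e\|_F^2}{2b^2}.\end{aligned}$$
The second step uses $\log(1+z)\ge z-z^2/2$. Apply this to the $d$ columns in turn, and then average over the $U_{c,r}$. By concavity and (7),
$$\mathbb E\log\det(I+YY^\top/b)\le k\log(1+t/b)+dh+\frac{3k}{b^2\sqrt D}.$$
For the $t$ of Lemma 4(a) with $\lambda=\beta$, the first two terms sum to $d\,g_b(\beta)$. Combining with (6) proves the lemma. ∎

One deterministic choice of matrices reproduces these expectations for all sets at once. The proof is in Appendix B.

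**Lemma 11.** *Fix $D,\beta,p_0$ and $\delta>0$. For some constant $m$, one can choose in deterministic polynomial time rational matrices $U_{c,r}\in SO(Dm)$ and a rational orthogonal replacement for $H$ with the following property. For all $S$ and $p\le p_0$, the value $\operatorname{tr}M_S^p$ is within $\delta d$ of its expectation in the random model of Lemma 10.*

*Proof of Theorem 3.* Choose $D$ so that the error term of Lemma 10 is at most $\epsilon k/4$ for $b\in[1/B,B]$. On $[0,\beta D|\mathcal A|]$, approximate each function $\log(1+s/b)$ within $\epsilon/4$ by a polynomial. Bernstein polynomials do so with degrees and coefficients bounded uniformly in $b$.

Apply Lemma 11 with $\delta$ small enough that the traces of these polynomials are within $\epsilon k/4$ of their expectations. This gives the NO case. Unit norms, the bound on $\|M_S\|$ and the YES case use only orthogonality, so they survive the replacement of $H$. ∎

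*Proof of Theorem 1, part 3.* In the YES case $\mathrm{OPT}=d$. In the NO case, use Lemma 4(c), bounding $\log\det(I+K_S/b)$ by $k\log(1+1/b)$ for $b<1/B$. Every $k$-set satisfies
$$\frac{\operatorname{tr}K_S\log K_S}k\ge1+\log B-\frac1\beta\int_0^Bg_b(\beta)\,db-\epsilon B-\int_0^{1/B}\log(1+1/b)\,db.$$
Take $\epsilon=B^{-2}$. By Lemma 4(b), the right side tends to $\Phi(\beta)/\beta=\log\beta+\frac1{2\beta}$ as $B\to\infty$. The claim follows from (1). ∎

## Appendix A. Proof of Lemma 4

(a) The objective in (3) is the sum of $-\theta\log(\theta/\lambda)$, $\lambda\chi(\theta/\lambda)$ and a concave function of $\theta$. It is jointly concave in $(\theta,\lambda)$, so $g_b$ is concave. Its derivative in $\theta$ is $\log\frac{(1-\theta)(\lambda-\theta)}{b\theta}$, which decreases from $+\infty$ to $-\infty$. Substituting the root gives
$$g_b(\lambda)=-\lambda\log(1-\theta/\lambda)-\theta-\log(1-\theta).$$
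This is the stated formula, because $1+t/b=\lambda/(\lambda-\theta)$.

(b) Write $\theta(b)$ for the root and $\mu=\min\{1,\lambda\}$. Then $\partial_bg_b=-\theta(b)/b$, and the inverse of $\theta(b)$ is $b=\lambda/\theta-1-\lambda+\theta$. Since $\chi\le0$, we have $0\le g_b\le\log(1+\lambda/b)$, so $bg_b\to0$ as $b\to0$. By (a), both $B\theta(B)$ and $Bg_B$ tend to $\lambda$ as $B\to\infty$. Integrating by parts twice,
$$\begin{aligned}\int_0^Bg_b\,db&=Bg_B+B\theta(B)+\int_{\theta(B)}^\mu\Big(\frac\lambda\theta-1-\lambda+\theta\Big)d\theta\\&=2\lambda+\lambda\log\frac{\mu B}\lambda-(1+\lambda)\mu+\frac{\mu^2}2+o(1).\end{aligned}$$
The cases $\mu=\lambda$ and $\mu=1$ give the two branches of $\Phi$.

(c) The left side equals $\lambda\log\lambda+\lambda-(B+\lambda)\log(1+\lambda/B)$. The subtracted term is at least $\lambda$ and tends to $\lambda$. ∎

## Appendix B. Details of the reduction

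*Proof of Lemma 9.* We use the following standard theorem (Arora et al., 1998; Raz, 1998; Feige, 1998). A Label Cover instance is a biregular bipartite graph with a map $\pi_{xy}:\mathcal A\to\mathcal B$ on each edge. A labeling satisfies an edge if $\pi_{xy}$ sends the label of $x$ to that of $y$. For every $\delta>0$, with degrees and alphabets depending only on $\delta$, it is NP-hard to distinguish satisfiable instances from those where every labeling satisfies at most a $\delta$ fraction of the edges.

Take $\delta=D^{-5}/2$. Replace each left vertex by $D$ copies, which preserves the value and makes the right degree at least $D$. The variables are the left vertices. Create one constraint for each right vertex $y$ and each ordered $D$-tuple of distinct neighbors of $y$. Regularity and the YES case are immediate.

In the NO case, let $p_y(r)$ be the probability that the label of a random neighbor of $y$ projects to $r$. Two independent neighbors are distinct with probability at least $1/2$. The agreement probability is therefore at most
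$$2\,\mathbb E_y\sum_rp_y(r)^2\le2\,\mathbb E_y\max_rp_y(r)\le2\delta.$$
The last step follows by giving each $y$ its most likely label. ∎

*Proof of Lemma 11.* Below, $C$ and $c_0$ denote positive constants independent of $m$ and of the instance. Call two constraints adjacent if they share a variable. Color the constraints greedily with $(D\Delta)^{2p_0}$ colors, so that any two within distance $2p_0$ have different colors. We let $U_{c,r}$ depend only on $r$ and the color of $c$.

Let $\tau_{c,p}$ be the trace of the diagonal block of $M_S^p$ belonging to $c$. Blocks of $M_S$ between non-adjacent constraints vanish. So $\tau_{c,p}$ is determined by $H$, the matrices $U_{c',r}$, and the *view* of $c$. The view consists of the ball of radius $p_0$ around $c$, with its colors, incidences, numberings and projections, and the multiplicities in $S$ of the rows of its variables. Over all instances and all $S$, there are at most $e^{Cm}$ views up to isomorphism.

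Draw independent Haar matrices, one for each color and each $r$. Colors within a ball are distinct, so each $\tau_{c,p}$ has the same law as in the model of Lemma 10.

For a fixed view, $\tau_{c,p}$ is the trace of a $Dm\times Dm$ block of $(Y^\top Y)^p$, where $Y$ consists of the columns of $V_S$ in the ball. We have $\|Y\|\le C$, and $Y$ is $C$-Lipschitz in the Haar matrices with respect to the Frobenius norm. Hence $\tau_{c,p}$ is $C\sqrt m$-Lipschitz.

An $\ell$-Lipschitz function of independent Haar matrices in $SO(q)$ deviates from its mean by at least $s$ with probability at most $2\exp(-(q-2)s^2/(24\ell^2))$ (Meckes, 2019, Theorem 5.17). Thus
$$\Pr\big(|\tau_{c,p}-\mathbb E\tau_{c,p}|\ge\delta Dm\big)\le2e^{-c_0m^2}.$$
For a large constant $m$, a union bound gives one family of matrices for which every view and every $p\le p_0$ has deviation strictly below $\delta Dm$.

These are finitely many strict inequalities, and rational matrices are dense in the orthogonal group. The inequalities therefore persist when this family and $H$ are replaced by nearby rational orthogonal matrices. The resulting matrices do not depend on the instance, so they can be built into the reduction. Summing over $c$ proves the lemma. ∎

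## Appendix C. Proof of Corollary 5

By scaling, there is $c_\alpha>0$ such that
$$s^\alpha=c_\alpha\int_0^\infty\Big(\frac sb-\log\Big(1+\frac sb\Big)\Big)b^{\alpha-1}\,db.\tag{8}$$
The law $\pi_\lambda$ has mean $\lambda$, and its Stieltjes transform satisfies $\int\frac s{s+b}\,d\pi_\lambda(s)=\theta(b)$, the root in Lemma 4(a) (Marchenko and Pastur, 1967). It follows that $g_b(\lambda)=\int\log(1+s/b)\,d\pi_\lambda(s)$, since both sides vanish as $b\to\infty$ and have the same derivative in $b$. Hence
$$\Phi_\alpha(\lambda)=c_\alpha\int_0^\infty\big(\lambda/b-g_b(\lambda)\big)\,b^{\alpha-1}\,db.$$
So $\Phi_\alpha$ is convex, and Theorem 2 gives $\mathbb E\operatorname{tr}K_S^\alpha\le\operatorname{tr}\Phi_\alpha(L_w)$.

**The difference $\Phi_\alpha(\lambda)-\lambda^\alpha$ is concave.** A change of variables gives
$$\Phi_\alpha(\lambda)=\frac{2\lambda}\pi\int_0^\pi|1+\sqrt\lambda\,e^{\mathrm i\varphi}|^{2\alpha-2}\sin^2\varphi\,d\varphi.$$
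This is continuously differentiable for $\lambda>0$, because $|1+\sqrt\lambda e^{\mathrm i\varphi}|\ge\sin\varphi$. The binomial series and Parseval's identity give
$$\Phi_\alpha(\lambda)=\begin{cases}\sum_{j\ge0}a_j\lambda^{j+1},&\lambda<1,\\ \sum_{j\ge0}a_j\lambda^{\alpha-j},&\lambda>1,\end{cases}\qquad a_j=\frac1{j+1}\binom\alpha j\binom{\alpha-1}j.$$
Here $a_0=1$, $a_1=\alpha(\alpha-1)/2$, and $a_j<0$ for $j\ge2$. For $\lambda<1$ we get $\Phi_\alpha''\le\alpha(\alpha-1)\le(\lambda^\alpha)''$. For $\lambda>1$ every term with $j\ge1$ is concave.

**Algorithm.** Use $\Phi_\alpha$ in line 1. An optimal set $S^*$ has at most $r=k/\beta$ nonzero eigenvalues, which sum to $k$. Jensen's inequality gives $\operatorname{tr}K_{S^*}^\alpha\ge r\beta^\alpha$ and $\Phi_\alpha(\beta)\ge\beta^\alpha$. With the concavity above,
$$\operatorname{tr}\Phi_\alpha(K_{S^*})\le\operatorname{tr}K_{S^*}^\alpha+r\big(\Phi_\alpha(\beta)-\beta^\alpha\big)\le\frac{\Phi_\alpha(\beta)}{\beta^\alpha}\operatorname{tr}K_{S^*}^\alpha.$$

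In line 5, deletions do not increase the Schatten $\alpha$-norm of $\sum_{i\in S}v_iv_i^\top$, and each addition increases it by at most one. By Minkowski's inequality, line 5 increases $(\mathbb E\operatorname{tr}K_S^\alpha)^{1/\alpha}$ by at most $\sqrt k$. This is $o(k^{1/\alpha})$, while $\operatorname{tr}K_{S^*}^\alpha\ge k$. Repetition, with enumeration for small $k$, finishes the argument as in Section 5.

**Hardness.** The integrand in (8) is nonnegative, so restricting it to $[1/B,B]$ gives a lower bound. Apply Theorem 3 with $B$ large and then $\epsilon$ small. In the NO case every $k$-set has $\operatorname{tr}K_S^\alpha\ge d\,(\Phi_\alpha(\beta)-\epsilon')$, where $\epsilon'>0$ is arbitrarily small. In the YES case some $k$-set has $\operatorname{tr}K_S^\alpha=d\beta^\alpha$, and hence score $d$. ∎
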